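\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}
\title{Approximation-Robust Inference without Searching the State Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Confidence sets for dynamic discrete choice models can be made robust to value function approximation by maximizing the Bellman residual over the state space. That maximization is infeasible in the models that most need approximation. We show that it is unnecessary: under the null hypothesis the agents in the data have solved the dynamic program, and their histories show where the approximation must be checked. For logit, nested logit and error-components models, we construct confidence sets that are valid in finite samples for any bounded approximation, at a cost that does not depend on the number of observable states. With $n$ agents, effective horizon $H$, a persistent unobserved state with $J$ values, and $N$ evaluations of the residual, the sets reject false parameters at a distance of order
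\[
n^{-1/2}+H\big(\rho+1/n+J/N\big),
\]
up to one logarithm. Here $\rho$ is the average amount by which the residual exceeds a fixed threshold along true and simulated histories. Root-$n$ inference therefore does not require the approximation error to vanish. We prove that no valid method can improve any of the four terms unless $nNJ$ is exponential in $H$.
\end{abstract}

Many dynamic discrete choice models have too many states to be solved exactly. They are estimated with an approximate value function, obtained for instance by interpolation (\cite{KW}), sieves (\cite{ABBJ}) or neural networks (\cite{Norets}). The usual justification assumes that the error vanishes quickly as the sample grows (\cite{AGH}, \cite{KS}). It does not tell a researcher whether the approximation at hand is good enough.

\cite{Deaner} asks for more, namely a confidence set that covers the truth however poor the approximation may be. He obtains one by bounding the likelihood in terms of the Bellman residual, the amount by which the approximation fails to satisfy the Bellman equation. Two difficulties remain. First, the bound is a supremum over the very state space whose size forced the approximation. Second, the set is wide. In a regular model, a gap of order $\eta$ per observation between the upper and lower log-likelihoods admits all parameters within order $\sqrt{\eta}$ of the maximizer, whatever the sample size. It has not been known how much computation robust inference requires, or how precise it can be.

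It is tempting to replace the supremum by an average over simulated paths, in the manner of accuracy checks in macroeconomics (\cite{DHM}). This is not valid. An approximation that overlooks a valuable course of action never takes it, so its own simulations never expose the mistake. \cite{SS} discuss such self-confirming solutions.

Our starting point is that the data supply the missing check. A confidence set needs a correct error bound only at the true parameter. At that parameter the agents follow the exact optimal policy, so if the approximation has overlooked something valuable, they will be seen doing it. We show that positive residuals need only be checked where the agents go, and negative residuals only where the simulations go. These two averages bound the error in the distribution of the entire history.

We then show that residuals below a fixed threshold can be removed exactly during simulation, at constant expected cost per choice. Together the two results yield the confidence sets described in the abstract. They allow for permanent or serially correlated unobservables, and with observed states they also apply to a single time series, without stationarity or mixing conditions. Finally, we prove matching lower bounds. One of them shows that a search over \emph{unobserved} states cannot be avoided, even though a search over observed states can.

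The ingredients have precedents. Bounds on the value lost by a policy in terms of residuals under the optimal and approximate policies appear in \cite{Munos} and \cite{XJ}. That literature handles the unknown optimal policy by assuming that a sampling distribution covers it. We need a bound on behavior rather than value, and in our problem the null hypothesis provides the coverage. \cite{Liu} compares distributions of histories under a uniform bound on payoffs, whereas we use average payoff differences and the martingale inequality of \cite{Burkholder}. Our simulator combines Poisson rejection sampling (\cite{BPR}), the exact sampling of logit choices from noisy payoffs (\cite{DHKN}), and a subcritical recursion of the kind used by \cite{AJ}. Widening a moment test by a bound on its bias follows \cite{AK}, except that our bound is estimated rather than assumed. The lower bounds build on the hidden-reward trees of \cite{KMN}.

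Conditional choice probability methods also use the agents' behavior in place of a solution (\cite{HM}, \cite{BBL}). Their modern versions accommodate large state spaces (\cite{AE}, \cite{VBK}), but their coverage rests on convergence rates for a first stage. The randomized method of \cite{Rust} requires strong restrictions on transitions (\cite{Bray}). Simulation-based planning avoids these restrictions (\cite{KMN}, \cite{Grill}, \cite{MRZ}, \cite{Dam}), but its worst-case cost is exponential in the horizon. Our coverage guarantee needs no rate condition, and the cost is linear in the horizon, counted in simulated choices and residual evaluations.

Section 1 sets out the model and the data. Section 2 bounds the approximation error and removes its small part. Section 3 constructs the confidence sets, Section 4 gives the lower bounds, and Section 5 concludes. Proofs are in the appendix.

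\section{Background}

\subsection*{The Model}

At date $t=0,1,\dots$ an agent is in a state $S_t$, an element of a standard Borel space, and chooses $D_t$ from a finite set $\mathcal D$. Write $Z_t=(S_t,D_t)$. She receives $u(Z_t)+\epsilon_t(D_t)$, where $u$ is bounded and measurable, and her next state is drawn from $F_{S_t,D_t}$. The discount factor is $\beta\in(0,1)$, and $H=1/(1-\beta)$ is the effective horizon.

The shocks are iid over time and independent of the transitions. We assume that $\epsilon_t$ is the sum of a vector of independent standard type-1 extreme value variables and an independent integrable vector $\xi_t$ that can be simulated. Taking $\xi_t=0$ gives the logit model. Other choices give error-components models and, after rescaling, nested logit (\cite{Cardell}). Up to a constant, the expected maximum of $v+\epsilon_t$ is
\[
G(v)=E\Big[\log\sum_{d}e^{v(d)+\xi(d)}-\log\sum_d e^{\xi(d)}\Big].
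\]
The choice-specific value function is the unique bounded solution of
\begin{equation}
Q_u(s,d)=u(s,d)+\beta\int G\big(Q_u(s',\cdot)\big)\,dF_{s,d}(s'),\label{bellman}
\end{equation}
and the vector of choice probabilities at $s$ is $\nabla G(Q_u(s,\cdot))$.

Let $\tau$ be an independent date with $P(\tau=t)=(1-\beta)\beta^t$. Given a distribution for $S_0$, let $P_u$ be the law of the stopped history $(Z_0,\dots,Z_\tau)$, and let $E_u$ be the corresponding expectation. Then $HE_u[g(Z_\tau)]$ is the expected discounted sum of $g(Z_t)$. We write $\TV$ for total variation distance.

\subsection*{The Approximation}

The researcher has a bounded measurable function $\tilde Q$, obtained by any method. Its Bellman residual is
\[
r(s,d)=u(s,d)+\beta\int G\big(\tilde Q(s',\cdot)\big)\,dF_{s,d}(s')-\tilde Q(s,d).
\]
In the notation of \cite{Deaner}, $\tilde Q=u+\beta\tilde V$ and $r=\beta(T[\tilde V]-\tilde V)$. Note that $\tilde Q$ solves (\ref{bellman}) exactly for the utility function $u-r$.

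The integral need not be computed exactly. A \emph{residual evaluation} at $(s,d)$ returns, using fresh random numbers, a variable $\hat r(s,d)$ with mean $r(s,d)$ and with $|\hat r(s,d)|\leq R$. The known constant $R$ may be crude. If $|u|\leq b$ and $\tilde Q$ is truncated to $[-bH,bH]$, then $R=2bH$ works for both exact and Monte Carlo integration.

\subsection*{The Data}

Write $S_t=(S^o_t,S^u_t)$, where $S^o_t$ is observed and $S^u_t\in\{1,\dots,J\}$ is not. The unobserved component may be a permanent type, or may evolve and respond to choices. A parameter $\theta$ with true value $\theta_0$ determines $u$, $F$, the law of $\xi_t$, and the law of $S^u_0$ given $S^o_0$. The law of $S^o_0$ is unrestricted. For each $\theta$ there is an approximation $\tilde Q_\theta$, constructed independently of the sample.

We observe $n$ iid agents. For agent $i$ we have a record $X_i=(S^o_{it},D_{it})_{t=0}^T$, where $T\geq0$. We also have a \emph{check point}, an observed state and choice distributed as $(S^o_\tau,D_\tau)$. If the population is in steady state, the date-zero observation is a check point, so one cross-section suffices. Otherwise the researcher draws $\tau_i$ and looks up agent $i$ at that date. Panels that end too soon are treated in Section 3.

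\section{Bounding and Repairing the Approximation Error}

Since $\tilde Q$ is exact for a perturbed utility function, the problem is to compare behavior under two utility functions. Theorem 1 does so using only the average size of the perturbation.

\begin{theorem}
Consider two models that differ only in their bounded utility functions $u$ and $u'$. Suppose $u-u'=g-g'$, where $g$ and $g'$ take values in $[0,R]$, and let
\[
\rho=E_u[g(Z_\tau)]+E_{u'}[g'(Z_\tau)].
\]
Then, with the right side read as zero when $\rho=0$,
\[
\TV(P_u,P_{u'})\leq\frac e2\,H\rho\,\log\frac{2eR}{\rho}.
\]
\end{theorem}

To see the use of the theorem, take $u'=u-r$ and let $g$ and $g'$ be the positive and negative parts of $r$. The second term of $\rho$ can be estimated by simulating the approximation. The first term involves the exact solution, but at the true parameter it is a population mean in the data. The worst-case bound $R$ enters only through the logarithm. There is just one factor of $H$, although the stopped history contains $H$ choices on average.

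Small residuals need not be charged to the bound at all. Set $c=1/(4H^2)$ and define
\[
g_+(s,d)=E\big[(\hat r(s,d)-c)^+\big],\qquad g_-(s,d)=E\big[(-\hat r(s,d)-c)^+\big],
\]
where the expectations are over the noise in the residual evaluation. The \emph{repaired model} has utility function
\[
\hat u=u-g_++g_-.
\]
Its utility agrees with the true one wherever $|\hat r|\leq c$. We cannot solve the repaired model, but the following pair of mutually recursive routines simulates it exactly.

\begin{algorithm}[H]
\caption{Simulating the repaired model}
\textsc{Choose}$(s,\lambda)$, for $\lambda\in[0,1]$:
\begin{enumerate}
\item Draw $\xi$.
\item Draw $d$ with probability proportional to $\exp(\tilde Q(s,d)+\xi(d))$. Draw $K$ from the Poisson distribution with mean $\lambda/(2H)$.
\item Run $K$ independent copies of \textsc{Coin}$(s,d)$. If none returns $0$, return $d$. Otherwise go to step 2.
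\end{enumerate}
\textsc{Coin}$(s,d)$:
\begin{enumerate}
\item With probability $1-\beta$, evaluate $\hat r(s,d)$ and truncate it to $[-c,c]$, obtaining $y$. In that case return $1$ with probability $(1+y/c)/2$, and return $0$ otherwise.
\item Draw $s'$ from $F_{s,d}$ and $\lambda$ uniformly from $[0,1]$. Set $d'=\textsc{Choose}(s',\lambda)$, replace $(s,d)$ by $(s',d')$, and go to step 1.
\end{enumerate}
\end{algorithm}

\begin{theorem}
For every bounded $\tilde Q$ and every $s$, \textnormal{\textsc{Choose}}$(s,1)$ halts almost surely and its output has distribution $\nabla G(Q_{\hat u}(s,\cdot))$. In expectation it uses at most $2/H$ residual evaluations and, apart from these, at most two draws from $F$ and three evaluations of a vector $\tilde Q(s',\cdot)$.
\end{theorem}

The theorem makes no assumption about accuracy. The truncation keeps the recursion short, and whatever is truncated is accounted for by Theorem 1 with $g=g_+$ and $g'=g_-$. Noise in $\hat r$ is handled in the same way. By Hoeffding's inequality, $O(b^2H^6\log n)$ Monte Carlo draws per evaluation make $g_+$ and $g_-$ at most $R/n$ wherever $|r|\leq c/2$. Using fewer draws affects the precision of the inference below but not its validity.

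\section{Robust Inference}

Fix a level $\alpha\in(0,1)$ and let $\kappa=\log(3/\alpha)$. Choose a vector of moment functions with Euclidean norm $\|m_\theta\|\leq1$, a number of simulations $M\geq1$, and a number $\ell\in\{1,\dots,n\}$ of agents to be checked. For a candidate $\theta$ we compute three things. All simulations use the repaired model at $\theta$ and start from agent $i$'s observed initial state, with $S^u_0$ drawn from the model.

\begin{enumerate}
\item For each $i\leq n$, simulate records $\hat X_{i1},\dots,\hat X_{iM}$. Let $\bar Y(\theta)$ be the sample mean of
\[
Y_i=m_\theta(X_i)-\frac1M\sum_{j=1}^M m_\theta(\hat X_{ij}).
\]
\item For each $i\leq\ell$, evaluate the residual at the agent's check point, once for each of the $J$ unobserved values. Let $A_i$ be the largest value of $(\hat r-c)^+$. If the panel ends before the check point, set $A_i=R$.
\item For each $i\leq\ell$, simulate a stopped history and let $\hat A_i$ be the value of $(-\hat r-c)^+$ at its last state and choice.
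\end{enumerate}

Let $\bar A$ be the mean of $A_i+\hat A_i$ over $i\leq\ell$, and put
\[
\hat\rho(\theta)=2\bar A+\frac{4R\kappa}{\ell},\qquad \Lambda=3\beta^{-T}H\log(e\ell).
\]
The confidence set is
\begin{equation}
\mathcal C=\Big\{\theta:\ \|\bar Y(\theta)\|\leq\sqrt{12/(\alpha n)}+\Lambda\hat\rho(\theta)\Big\}.\label{set}
\end{equation}

Two quantities describe its power. Let $\Delta(\theta)$ be the distance between the mean of $m_\theta(X)$ in the population and its mean in the \emph{exactly solved} model at $\theta$, with the same law of $S^o_0$. Measure the error of the approximation by
\[
\rho(\theta)=\max\big\{E[A_1],\,E_u[g_+(Z_\tau)]\big\}+E_{\hat u}[g_-(Z_\tau)],
\]
where $A_1$, $u$, $\hat u$ and $g_\pm$ are all taken at $\theta$. The researcher does not need to know $\rho(\theta)$.

\begin{theorem}
The following hold for every $n$ and every family of approximations satisfying the conditions of Section 1.

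(a) $P(\theta_0\in\mathcal C)\geq1-\alpha$.

(b) $P(\theta\notin\mathcal C)\geq1-\alpha$ for each $\theta$ such that
\[
\Delta(\theta)>2\sqrt{12/(\alpha n)}+5\Lambda\Big(\rho(\theta)+\frac{2R\kappa}{\ell}\Big).
\]

(c) Deciding whether $\theta\in\mathcal C$ takes, in expectation, $nM(T+1)+\ell H$ simulated choices and at most $\ell(J+3)+2nM(T+1)/H$ residual evaluations.
\end{theorem}

Suppose the moments identify the parameter, in the sense that $\Delta(\theta)$ is at least a constant times $\|\theta-\theta_0\|$. Treat $\alpha$, $R$, $M$, $T$ and $\beta^{-T}$ as constants. Given a budget of $N$ residual evaluations, with $N$ at least a large constant times $n+J$, we can take $\ell$ of order $\min\{n,N/J\}$. The distance at which a false parameter is rejected is then of order
\begin{equation}
\frac1{\sqrt n}+H\Big(\rho(\theta)+\frac1n+\frac JN\Big)\log(en).\label{rate}
\end{equation}
The budget can be made a hard limit by retaining $\theta$ whenever it is exhausted. This preserves coverage and, by Markov's inequality, costs little power.

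Consider a fixed approximation, such as one interpolation grid that is never refined. If the evaluated residual is at most $c$ in absolute value at the states that enter $\rho(\theta)$, then $\rho(\theta)=0$, however poor the approximation is elsewhere. With $\ell=n$ the allowance $\Lambda\hat\rho$ is then of order $\log n/n$. A set based on upper and lower likelihoods would not shrink to a point at all.

More generally, fix $H$ and $R$, take $\ell=n$, and suppose $\rho(\theta)\sqrt n\log n\to0$. The allowance is then $o_p(n^{-1/2})$. By (\ref{record}) in the appendix, each simulated record can be coupled with one from the exact model so that they differ with probability $o(n^{-1/2})$. Hence $\bar Y(\theta)$ is within $o_p(n^{-1/2})$ of the simulated moment (\cite{McFadden}) of a researcher who has solved the model exactly. The first term in (\ref{set}) is just a finite-sample bound on the error of a sample mean, and for asymptotic inference it can be replaced by the usual critical value.

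\cite{Deaner} works with one long history rather than independent agents. The same idea applies there, because the agent's later states check the values that governed her earlier choices.

\begin{theorem}
Suppose $J=1$ and one agent is observed for $n$ consecutive periods, from an arbitrary initial state. Construct $\mathcal C$ with $T=0$ and $\ell=n$, using each $Z_t$ as both a record and a check point, and with $\hat\rho=2\bar A+6RH^2\kappa/n$. Then $P(\theta_0\in\mathcal C)\geq1-\alpha$.
\end{theorem}

\section{Limits to Robust Inference}

We now show that every term in (\ref{rate}) is necessary. The result applies to any method that learns about the utility function by evaluating it, and one family of binary logit models suffices.

Let $J$ be a power of two and let $k=\lfloor H/16\rfloor$. An agent has a permanent unobserved type $\zeta$, uniform on the binary strings of length $\log_2J$. At date zero she chooses whether to enter, with flow utility $\theta D_0$. If she stays out, her flow utility is zero forever. If she enters, she draws an observed label $L$, uniform on $[0,1]$, and makes $2k$ binary choices with zero flow utility. Call the resulting string $y$. From then on she remains in the state $(L,y,\zeta)$ and receives $v(L,y,\zeta)\in\{0,1\}$ each period, whatever she chooses.

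Let $\tilde Q_\theta$ be the exact solution for $v\equiv0$. The residual equals $v$ at the final states and zero elsewhere. Thus $R=1$, and a residual evaluation requires at most one evaluation of $v$. A \emph{test} is any randomized procedure that knows this description, sees the complete infinite histories of $n$ agents apart from their types, and evaluates $v$ at no more than $N$ adaptively chosen points.

\begin{theorem}
Let $\bar\rho\in[0,1]$ and $H\geq16\log_2(100nNJ)$. Suppose a test rejects with probability at most $\alpha$ when $\theta=0$, for every measurable $v$. Let
\[
0<\delta\leq\frac1{400}\Big[\frac1{\sqrt n}+H\Big(\bar\rho+\frac1n+\min\Big\{1,\frac JN\Big\}\Big)\Big].
\]
Then there is a $v$ such that, when the true parameter is $\delta$, the test rejects with probability at most $\alpha+1/10$, and $\rho(\theta)\leq\bar\rho$ for all $\theta$.
\end{theorem}

The difficulty does not come from weak identification. For $\delta\leq1/100$, the moment $m=D_0$ gives $\Delta(0)$ of order $\delta$ in the models used in the proof. Theorems 3 and 5 therefore match up to the logarithm in (\ref{rate}). Some restriction linking $N$ to $H$ is unavoidable, since with a large enough budget one can ignore $\tilde Q$ and solve the model by forward search.

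The three terms that multiply $H$ have different sources. The term $1/n$ arises because an opportunity that no sampled agent meets can still affect everyone's choices. The term $\rho$ arises because an agent who takes an overlooked route does not reveal how many others she could have taken. The term $J/N$ arises because behavior that depends on an unobserved type can average out, leaving no trace in the data. This last case shows that ruling out a parameter at a fixed distance can require a number of evaluations proportional to $J$, even when the approximation happens to be exact.

\section{Conclusion}

Valid inference with an approximate value function does not require a tight global bound on its error. It suffices to check the Bellman equation where the agents and the simulations go, and to search only over what is unobserved. Small residuals can be removed at constant cost. The resulting trade-off among sample size, approximation quality and computation is optimal up to a logarithm.

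The results have limits. Unlike \cite{Deaner}, we require an extreme value component in the shocks. Our constants and the threshold $c$ have not been optimized, and we have not studied finite-sample performance numerically. The lower bound fixes $R=1$ and does not rule out gains from analytical knowledge of a particular model. Finally, the data certify only the decision problem that the agents faced. If the law of $Z_\tau$ under a counterfactual is known to be at most a constant times its law in the data, Theorem 1 can be applied with the observed mean multiplied by that constant. Counterfactuals that lead agents to new parts of the state space need a separate argument.

\appendix
\section*{Appendix: Proofs}

We use the following inequality of \cite{Burkholder}. If $(M_j)$ is a real martingale, $(a_j)$ is predictable with $|a_j|\leq1$, and $1<p\leq2$, then for every $k$,
\begin{equation}
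\Big\|\sum_{j=1}^k a_j(M_j-M_{j-1})\Big\|_p\leq\frac{\|M_k\|_p}{p-1}.\label{burk}
\end{equation}

\begin{proof}[Proof of Theorem 1]
We compare each model with the one whose utility is $u^\circ=u-g=u'-g'$. For $\lambda\in[0,1]$, let $Q_\lambda$, $P_\lambda$ and $E_\lambda$ refer to the utility $u^\circ+\lambda g$. Put
\[
x(\lambda)=E_\lambda[g(Z_\tau)]/R\in[0,1],\qquad \phi(x)=x\log(e/x).
\]
The function $\phi$ is increasing and concave on $[0,1]$.

Because $G$ has bounded second derivatives, the Bellman operator is continuously differentiable on the space of bounded measurable functions. Its derivative has norm at most $\beta$. By the implicit function theorem, $Q_\lambda$ is continuously differentiable in $\lambda$. Differentiating (\ref{bellman}) and iterating gives
\begin{equation}
\dot Q_\lambda(s,d)=H\,E_\lambda[g(Z_\tau)\mid Z_0=(s,d)].\label{deriv}
\end{equation}

Since $G$ is convex and increasing, every Bellman iterate started from zero is convex in $\lambda$. Hence so are $Q_\lambda$ and $E[G(Q_\lambda(S_0,\cdot))]$. By (\ref{deriv}) the derivative of the latter is $HRx(\lambda)$. It follows that
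\begin{equation}
x(\lambda)\leq x(1).\label{mono}
\end{equation}

Now add $\xi_0,\dots,\xi_\tau$ to the stopped history, which can only increase total variation distances. Given $(S_t,\xi_t)$, the choice has logit probabilities $\sigma_{\lambda,t}(d)$ proportional to $\exp(Q_\lambda(S_t,d)+\xi_t(d))$. The density of $P_\lambda$ with respect to $P_0$ is the finite product $\prod_{t\leq\tau}\sigma_{\lambda,t}(D_t)/\sigma_{0,t}(D_t)$. Its logarithmic derivative is
\[
\Psi_\lambda=\sum_{t\leq\tau}\Big(\dot Q_\lambda(S_t,D_t)-\sum_d\sigma_{\lambda,t}(d)\dot Q_\lambda(S_t,d)\Big).
\]
The fundamental theorem of calculus and Tonelli's theorem give
\begin{equation}
\TV(P_1,P_0)\leq\frac12\int_0^1E_\lambda|\Psi_\lambda|\,d\lambda.\label{path}
\end{equation}

Reveal the history in alternating steps. At step $2t$ reveal whether $\tau\geq t$ and, if so, $(S_t,\xi_t)$. At step $2t+1$ reveal $D_t$ if $\tau\geq t$. Let $M_j$ be the conditional expectation under $P_\lambda$ of $Hg(Z_\tau)$ after step $j$. On $\{\tau\geq t\}$, (\ref{deriv}) and the lack of memory of $\tau$ give
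\[
M_{2t+1}=\dot Q_\lambda(S_t,D_t),\qquad M_{2t}=\sum_d\sigma_{\lambda,t}(d)\dot Q_\lambda(S_t,d).
\]
On $\{\tau<t\}$ the value of $Z_\tau$ is known by step $2t$, so $M_{2t+1}=M_{2t}$. Thus $\Psi_\lambda=\sum_{t\geq0}(M_{2t+1}-M_{2t})$ is a martingale transform with multipliers zero and one.

Write $x=x(\lambda)$. By (\ref{burk}), Fatou's lemma and $0\leq g\leq R$,
\[
E_\lambda|\Psi_\lambda|\leq\frac{\|Hg(Z_\tau)\|_p}{p-1}\leq\frac{HR\,x^{1/p}}{p-1}.
\]
If $x=0$ the right side is zero. Otherwise take $p=1+1/\log(e/x)\in(1,2]$, for which $x^{1/p}\leq x\cdot x^{-(p-1)}\leq ex$. In both cases $E_\lambda|\Psi_\lambda|\leq eHR\,\phi(x)$. Combining this with (\ref{mono}) and (\ref{path}),
\[
\TV(P_u,P_{u^\circ})\leq\frac e2HR\,\phi\big(E_u[g(Z_\tau)]/R\big).
\]
The same argument applies to $u'$ and $g'$. The triangle inequality and concavity of $\phi$ then give $\TV(P_u,P_{u'})\leq eHR\,\phi(\rho/(2R))$, which is the claim.
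\end{proof}

\begin{proof}[Proof of Theorem 2]
We first bound the running time. A round of \textsc{Choose} with $K=0$ always ends the call. We therefore obtain an upper bound by letting every call continue until its first such round, whatever the coins return. The numbers of calls in this modified process do not depend on the states or on returned values.

With $\mu=\lambda/(2H)\leq1/2$, the modified \textsc{Choose} has $e^\mu$ rounds on average. By Wald's identity it makes $\mu e^\mu\leq\lambda/H$ direct calls to \textsc{Coin} on average. A call to \textsc{Coin} makes $H-1$ direct calls to \textsc{Choose} on average, with $E[\lambda]=1/2$. The calls to \textsc{Coin} are thus dominated by a branching process with mean offspring at most $1/2$.

So both routines halt almost surely, and \textsc{Choose}$(s,1)$ generates at most $2/H$ calls to \textsc{Coin} in expectation. Each of these directly uses one residual evaluation and, on average, $H-1$ transitions and $H-1$ calls to \textsc{Choose}. Each call to \textsc{Choose} needs one vector $\tilde Q(s',\cdot)$. This gives the stated counts.

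Let $x(s,d)$ be the probability that \textsc{Coin}$(s,d)$ returns $1$, and put $q=(2x-1)/(4H)$. A proposal $d$ in \textsc{Choose}$(s,\lambda)$ is accepted with probability
\[
E\big[x(s,d)^K\big]=\exp\Big(-\frac{\lambda(1-x(s,d))}{2H}\Big)=\exp\Big(\lambda q(s,d)-\frac\lambda{4H}\Big).
\]
Given $\xi$, the output is therefore logit with values $\tilde Q+\lambda q+\xi$. Unconditionally it has distribution $\nabla G((\tilde Q+\lambda q)(s,\cdot))$.

The truncated residual has mean $r-g_++g_-$, and $(1-\beta)/(4Hc)=1$. Conditioning on the first pass through \textsc{Coin} gives
\begin{align*}
q(s,d)&=(r-g_++g_-)(s,d)\\
&\quad+\beta\int\!\!\int_0^1\nabla G\big((\tilde Q+\lambda q)(s',\cdot)\big)\cdot q(s',\cdot)\,d\lambda\,dF_{s,d}(s').
\end{align*}
The inner integral equals $G((\tilde Q+q)(s',\cdot))-G(\tilde Q(s',\cdot))$. Substituting the definition of $r$ shows that the bounded function $\tilde Q+q$ solves (\ref{bellman}) with utility $\hat u$. By uniqueness it equals $Q_{\hat u}$. Taking $\lambda=1$ completes the proof.
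\end{proof}

The next two proofs use a standard concentration bound.

\begin{lemma}
Let $W_1,\dots,W_\ell\in[0,1]$ be adapted to a filtration, with conditional means $w_i$ given the past. For fixed $\eta>0$, each of the following holds with probability at least $1-e^{-\kappa}$:
\[
(1-e^{-\eta})\sum w_i\leq\eta\sum W_i+\kappa,\qquad \sum W_i\leq2\sum w_i+\kappa.
\]
With $\eta=1$ the first inequality implies $\sum w_i\leq2\sum W_i+2\kappa$.
\end{lemma}

\begin{proof}
For real $a$, convexity bounds the conditional mean of $e^{aW_i}$ by $\exp((e^a-1)w_i)$. So $\exp(a\sum W_i-(e^a-1)\sum w_i)$ has mean at most one. Apply Markov's inequality with $a=-\eta$ and with $a=1$.
\end{proof}

\begin{proof}[Proof of Theorem 3]
The function $h(x)=x\log(2eR/x)$ is increasing and concave on $[0,2R]$. Considering $x\geq2R/\ell$ and $x<2R/\ell$ separately,
\begin{equation}
h(x)\leq\max\{x,2R/\ell\}\log(e\ell).\label{h}
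\end{equation}
Fix $\theta$ and let $\rho^*=E_u[g_+(Z_\tau)]+E_{\hat u}[g_-(Z_\tau)]$. The event $\{\tau\geq T\}$ has probability $\beta^T$ and is independent of the unstopped process. On this event the stopped history determines the record. Theorem 1 and (\ref{h}) therefore show that the laws $P^X_u$ and $P^X_{\hat u}$ of the record satisfy
\begin{equation}
2\,\TV(P^X_u,P^X_{\hat u})\leq e\beta^{-T}Hh(\rho^*)\leq\Lambda\max\{\rho^*,2R/\ell\}.\label{record}
\end{equation}
The left side bounds the distance between the means of $m_\theta$ in the exact and repaired models. By Theorem 2 the simulated records have law $P^X_{\hat u}$. The $Y_i$ are iid with norm at most $2$, so Chebyshev's inequality gives, with probability at least $1-\alpha/3$,
\begin{equation}
\|\bar Y-E[Y_1]\|\leq\sqrt{12/(\alpha n)}.\label{cheb}
\end{equation}

(a) At $\theta_0$ the check point is distributed as the observed part of $Z_\tau$ under $P_u$. Since $A_1$ maximizes over the unobserved part, or else equals $R$, we have $E[A_1]\geq E_u[g_+(Z_\tau)]$. Also $E[\hat A_1]=E_{\hat u}[g_-(Z_\tau)]$. Applying the lemma to $(A_i+\hat A_i)/(2R)$ shows that $\rho^*\leq\hat\rho$ with probability at least $1-\alpha/3$. As $\hat\rho\geq2R/\ell$, (\ref{record}) then gives $\|E[Y_1]\|\leq\Lambda\hat\rho$. Together with (\ref{cheb}) this implies $\theta_0\in\mathcal C$.

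(b) Both $\rho^*$ and $E[A_1+\hat A_1]$ are at most $\rho(\theta)$. By (\ref{record}),
\[
\|E[Y_1]\|\geq\Delta(\theta)-\Lambda\big(\rho(\theta)+2R/\ell\big).
\]
By the second inequality of the lemma, $\hat\rho\leq4\rho(\theta)+8R\kappa/\ell$ with probability at least $1-\alpha/3$. Since $\kappa>1$, these two bounds and (\ref{cheb}) imply $\theta\notin\mathcal C$.

(c) A record has $T+1$ choices and a stopped history has $H$ on average. Steps 2 and 3 use at most $\ell(J+1)$ residual evaluations directly. By Theorem 2, each simulated choice uses at most $2/H$ more in expectation.
\end{proof}

\begin{proof}[Proof of Theorem 4]
Work at $\theta_0$ and number the observed dates $1,\dots,n$. Let $\mathcal F_t$ contain the history up to $S_t$ and the simulations for earlier dates. Define
\[
a(s)=E_u[g_+(Z_\tau)\mid S_0=s],\qquad \hat a(s)=E_{\hat u}[g_-(Z_\tau)\mid S_0=s],
\]
and let $\rho^*$ be the sample mean of $a(S_t)+\hat a(S_t)$. Theorem 1, with the initial state fixed at $S_t$, gives $\|E[Y_t\mid\mathcal F_t]\|\leq eHh(a(S_t)+\hat a(S_t))$. By concavity of $h$ and (\ref{h}), the average of these conditional means has norm at most $\Lambda\max\{\rho^*,2R/n\}$. Martingale differences are orthogonal, so $\bar Y$ is within $\sqrt{12/(\alpha n)}$ of that average with probability at least $1-\alpha/3$. It remains to show that $\rho^*\leq\hat\rho$ with probability at least $1-2\alpha/3$.

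The variable $(1-\beta)A_t+\beta a(S_{t+1})$ lies in $[0,R]$ and has conditional mean $a(S_t)$. Apply the lemma with $\eta=1-\beta$. Using $1-e^{-\eta}\geq\eta-\eta^2/2$ and $\sum a(S_{t+1})\leq\sum a(S_t)+R$, we get, with probability at least $1-\alpha/3$,
\[
\Big(\eta-\frac{\eta^2}2\Big)\sum a(S_t)\leq\eta^2\sum A_t+\eta(1-\eta)\Big(\sum a(S_t)+R\Big)+R\kappa.
\]
Rearranging gives $\sum a(S_t)\leq2\sum A_t+2HR+2H^2R\kappa$. The lemma also gives $\sum\hat a(S_t)\leq2\sum\hat A_t+2R\kappa$ with probability at least $1-\alpha/3$. Adding the two bounds and using $H,\kappa\geq1$ gives $\rho^*\leq\hat\rho$.
\end{proof}

\begin{proof}[Proof of Theorem 5]
The condition on $H$ implies $k\geq H/32$ and $2^k\geq50nNJ$. By the value of a state $s$ we mean $G(Q(s,\cdot))$. The log-odds of entry equal $\theta$ plus $\beta$ times the mean value of an entrant's date-one state.

Suppose exactly one completion of the agent's current string pays, and $j$ choices remain. Her value $x_j$ satisfies
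\[
x_0=H,\qquad x_{j+1}=\log\frac{1+e^{\beta x_j}}2.
\]
Since $x_{j+1}\geq\beta x_j-1$, we have for $j\leq2k$
\begin{equation}
\beta x_j\geq\beta^{j+1}H-j\geq H-2j-1\geq H/2.\label{x}
\end{equation}
Such an agent leaves the paying string with probability at most $e^{-H/2}$ at each step. The probability that any of the $n$ agents does so is at most
\begin{equation}
2nke^{-H/2}\leq ne^{-H/4}\leq1/100.\label{err}
\end{equation}

The number $\delta$ is at most $1/100$ times one of the four terms in the theorem. In each case we construct a model with $\theta=\delta$ and a model with $\theta=0$, with $v$ possibly drawn at random, whose average rejection probabilities differ by at most $1/10$. Some realization of the first model then has the required property.

\emph{Case 1: $\delta\leq1/(100\sqrt n)$.} Take $v\equiv0$ in both models, so that $\rho(\theta)=0$. Only entry depends on $\theta$, and its Kullback--Leibler divergence is at most $\delta^2/8$ per agent. By Pinsker's inequality the samples are within total variation distance $\delta\sqrt n/4\leq1/400$.

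\emph{Case 2: $\delta\leq H/(100n)$.} At $\theta=\delta$ take $v\equiv0$. At $\theta=0$ take $v=1\{L\leq p,\ y=w\}$, where $w$ is a uniform string and $p=\delta/(\beta x_{2k})$. By (\ref{x}), $p\leq1/(50n)$. The entry probabilities agree. For each $w$ the two samples can therefore be coupled to agree unless some label is at most $p$, which has probability at most $1/50$.

In the run of the test under the first model, the points evaluated are independent of $w$. One of them has $y=w$ with probability at most $N2^{-2k}\leq1/50$. Outside these two events the two runs are identical.

\emph{Case 3: $\delta\leq H\min\{1,J/N\}/100$.} At $\theta=\delta$ take $v\equiv0$. At $\theta=0$, let $v=1$ exactly when $L$ lies in an interval $I$ and the first $\log_2J$ digits of $y$ equal $\zeta\oplus w$. Here $w$ is a uniform string of that length and $\oplus$ is digitwise addition modulo two. By symmetry the date-one value $V$ for $L\in I$ does not depend on $\zeta$ or $w$. By monotonicity of values in utilities, $V\geq x_{2k}$.

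Set $p=\delta/(\beta V)\leq\min\{1,J/N\}/50$, and draw $I$ uniformly from $\lfloor1/p\rfloor$ disjoint intervals of length $p$. The entry probabilities then agree in the two models, and entry is independent of type. Averaging over the uniform type makes $y$ uniform given $L$. So the observed histories have exactly the same law in both models, for every $(I,w)$.

Any given point has $v=1$ for at most one of the $J\lfloor1/p\rfloor\geq25N$ equally likely pairs $(I,w)$. As in Case 2, the two runs of the test differ with probability at most $1/25$.

\emph{Case 4: $\delta\leq H\bar\rho/100$.} Write $y=(y',y'')$, with halves of length $k$. Split $[0,p]$ into $100n^2$ equal cells, where $p$ is chosen below. Independently for each cell, draw a uniform function $f:\{0,1\}^k\to\{0,1\}^k$ and a uniform string $w\in\{0,1\}^k$. For $L$ in that cell define
\[
v_1=1\{y'=w,\ y''=f(y')\},\qquad v_0=1\{y''=f(y')\},
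\]
and let both be zero for $L>p$. We use $v_1$ at $\theta=\delta$ and $v_0$ at $\theta=0$.

For $L\leq p$ the date-one value is $x_{2k}$ under $v_1$. Under $v_0$ all first halves are equally good, so the value is $\beta^kx_k$. By (\ref{x}), $x_{j+1}\leq\beta x_j-\log2+e^{-H/2}\leq\beta x_j-1/2$. Hence
\[
\Gamma=\beta(\beta^kx_k-x_{2k})\geq\frac{k\beta^k}2\geq\frac12\cdot\frac H{32}\cdot\frac{15}{16}>\frac H{100}.
\]
Take $p=\delta/\Gamma\leq\bar\rho$, so that the entry probabilities agree. The residual lies in $[0,1]$ and vanishes unless $L\leq p$. Therefore $\rho(\theta)\leq p\leq\bar\rho$ for every $\theta$.

Define an auxiliary sample with this common entry probability. Each entrant with $L\leq p$ chooses the string $(w,f(w))$ of her cell, and all other choices after date zero are uniform. By (\ref{err}), the joint law of $v_1$ and the auxiliary sample is within $1/100$ in total variation of the joint law of $v_1$ and the actual sample at $\theta=\delta$.

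Two agents share a cell with probability at most $1/200$. When none do, the first halves in the auxiliary sample are independent, uniform and independent of $v_0$, as they are in the model with $v_0$. Using (\ref{err}) again, the joint law of $v_0$ and the auxiliary sample is within $3/200$ of the joint law of $v_0$ and the actual sample at $\theta=0$.

Finally, run the test on the auxiliary sample twice with the same random numbers, once with $v_1$ and once with $v_0$. The functions differ only at points with $y'\neq w$ and $y''=f(y')$. Given $v_1$, the sample and the random numbers, the values $f(y')$ for $y'\neq w$ remain uniform. The first run therefore evaluates such a point with probability at most $N2^{-k}\leq1/50$, and otherwise the runs coincide. The average rejection probabilities in the two models thus differ by at most $1/100+3/200+1/50<1/10$.
\end{proof}

\end{document}
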